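\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Greedy Profiles, Equilibria and Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a greedy profile of a congestion game the players arrive one at a time, and each chooses a best reply to those who came before her. Kuniavsky and Smorodinsky proved that a subset-free game form is tree representable if and only if the greedy profiles and the pure Nash equilibria coincide in every monotone symmetric congestion game on that form. We give a short, self-contained proof. Sufficiency rests on one exchange inequality. Groenland and Sch\"afer used the underlying comparison to show that equilibria are greedy. We observe that, applied to a maximizer of Rosenthal's potential, it also shows that greedy profiles are equilibria. Necessity rests on one two-player game with positive payoffs, which replaces the four games and the case analysis of the original proof.
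\end{abstract}

\section{Introduction}

Congestion games describe players who share resources, such as roads or machines, whose value depends on the number of users.

A \emph{symmetric congestion game} $G$ has a set of players $N=\{1,\dots,n\}$, a finite set $R$ of resources, a nonempty family $\Sigma\subseteq 2^R$ of strategies, and a payoff function $P_r:\{1,\dots,n\}\to\mathbb R$ for each $r\in R$. Given a profile $s=(s^i)_{i\in N}\in\Sigma^N$, write $c(s)_r$ for the number of players who use $r$. Player $i$ receives
\[
U^i(s)=\sum_{r\in s^i}P_r(c(s)_r).
\]
The game is \emph{monotone} if every $P_r$ is strictly decreasing. It is \emph{single-signed} if the numbers $P_r(k)$ are all positive or all negative.

The pair $F=(R,\Sigma)$ is the \emph{game form} of $G$. It is \emph{subset-free} if no strategy contains another. We write $\mathcal G(F)$ for the class of monotone games with form $F$ and any number of players.

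A profile is a \emph{pure Nash equilibrium} if no player gains by changing her strategy alone. The set of these profiles is $NE(G)$. For $I\subsetneq N$ let $s^I$ be the restriction of $s$ to $I$, let $c(s^I)_r$ count the users of $r$ in $I$, and abbreviate $s^{N\setminus\{i\}}$ to $s^{-i}$. A newcomer who finds only the players of $I$ present, and chooses $t\in\Sigma$, receives
\[
V(t\mid s^I)=\sum_{r\in t}P_r\bigl(c(s^I)_r+1\bigr).
\]
A strategy that maximizes this quantity is a \emph{best reply to $s^I$}. The profile $s$ is \emph{greedy} if the players can be ordered so that each $s^i$ is a best reply to the strategies of the predecessors of $i$. Any order and any resolution of ties are allowed. The set of greedy profiles is $Z(G)$.

\subsection{Known Results}

Rosenthal \cite{R} obtained pure equilibria in all congestion games by optimizing a potential function. Holzman and Law-Yone \cite{HL97} introduced tree representable forms in their study of strong equilibria, and characterized them by a forbidden configuration. Among networks, these forms correspond to the extension-parallel ones \cite{HL03}.

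Fotakis, Kontogiannis and Spirakis \cite{FKS} proved that $Z(G)\subseteq NE(G)$ for monotone symmetric games on series-parallel networks. For such games on extension-parallel networks, Fotakis \cite{F} showed that best-response sequences reach an equilibrium within $n$ steps. Fujishige et al.\ \cite{FGHPZ} derived this bound from the M-convexity of the potential.

Kuniavsky and Smorodinsky \cite{KS} proved that a subset-free form $F$ is tree representable exactly when $Z(G)=NE(G)$ for all $G\in\mathcal G(F)$. Their proof has three separate parts. The inclusion $Z(G)\subseteq NE(G)$ is reduced to Fotakis's convergence theorem. The reverse inclusion is proved by deleting a worst-off player and examining three cases. Necessity is proved by adding a fourth strategy to the forbidden configuration and using four auxiliary games.

Groenland and Sch\"afer \cite[Theorem 6]{GS} later gave a much shorter proof of $NE(G)\subseteq Z(G)$ on extension-parallel networks. They compare a best reply with the equilibrium strategy that overlaps it most. For the other inclusion they cite \cite{FKS}, and their theorem does not address necessity. They also show, by induction on the network, that greedy profiles optimize the potential on series-parallel networks \cite[Proposition 16]{GS}.

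\subsection{Our Contribution}

We prove the full theorem of \cite{KS} from the definitions, with two simplifications.

First, the two inclusions follow from the same inequality, Lemma \ref{exchange}. The choice of a largest overlap in that lemma, and its use for $NE(G)\subseteq Z(G)$, are due to Groenland and Sch\"afer. We state the comparison for an arbitrary profile, so that it can also be applied to a maximizer of Rosenthal's potential. The textbook exchange argument for greedy algorithms then gives $Z(G)\subseteq NE(G)$. No convergence theorem, network decomposition or discrete convexity is needed.

Second, necessity follows from one game, read directly off the forbidden configuration. In that game a player loses more by dropping one resource than she can gain by adding any others. Hence the strategies outside the configuration need no analysis.

Section 2 gives two examples. Section 3 defines tree representability and, for completeness, proves the criterion of Holzman and Law-Yone. Section 4 states and proves the theorem.

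\section{Examples}

The following two-player games illustrate the two directions of the theorem. They are not used in the proof. We write $AB$ for $\{A,B\}$, and so on.

\begin{example}\label{ex1}
$NE(G)=Z(G)$. Let $\Sigma=\{AB,AC,D\}$, with the payoffs
\[
\begin{array}{|c|c|c|c|c|}\hline
 & A & B & C & D\\ \hline
P_r(1) & 6 & 4 & 3 & 7\\ \hline
P_r(2) & 2 & 1 & 1 & 1\\ \hline
\end{array}
\]
The first player to arrive takes $AB$. The best reply to either $AB$ or $AC$ is $D$, and the best reply to $D$ is $AB$. Both sets therefore consist of $(AB,D)$ and $(D,AB)$.
\end{example}

\begin{example}\label{ex2}
$NE(G)\not\subseteq Z(G)$. Let $\Sigma=\{AB,AC,BD\}$, with the payoffs
\[
\begin{array}{|c|c|c|c|c|}\hline
 & A & B & C & D\\ \hline
P_r(1) & 8 & 8 & 2 & 2\\ \hline
P_r(2) & 1/4 & 1/4 & 1/4 & 1/4\\ \hline
\end{array}
\]
In $(AC,BD)$ each player receives $10$, and a deviation pays at most $8\frac14$. This equilibrium is not greedy, because the first player to arrive would take $AB$ and receive $16$.
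\end{example}

\section{Tree Representable Congestion Games}

An \emph{$R$-tree} is a rooted tree whose non-root nodes carry distinct labels from $R$. Each terminal node determines a subset of $R$, namely the labels on its path from the root. The form $(R,\Sigma)$ is \emph{tree representable} if these subsets are exactly the members of $\Sigma$ for some $R$-tree. For instance, the form in Example \ref{ex1} is represented by a root with children $A$ and $D$, where $A$ has children $B$ and $C$.

\subsection{When is a Game Form Tree Representable?}

A \emph{bad configuration} consists of resources $A,B$ and strategies $t,a,b$ with
\begin{equation}\label{bad}
A,B\in t,\qquad A\in a\setminus b,\qquad B\in b\setminus a.
\end{equation}
The three strategies of Example \ref{ex2} form one. Given $t,a,b$, such resources exist precisely when neither of $t\cap a$ and $t\cap b$ contains the other. So the absence of bad configurations means that
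\begin{equation}\label{chain}
\text{for every $t\in\Sigma$, the sets $t\cap a$ $(a\in\Sigma)$ form a chain under inclusion.}
\end{equation}

\begin{lemma}[Holzman and Law-Yone \cite{HL97}]\label{tree}
A subset-free form is tree representable if and only if it has no bad configuration.
\end{lemma}

\begin{proof}
In an $R$-tree each $t\cap a$ is an initial segment of the path of $t$, which gives \eqref{chain}.

Conversely, suppose there is no bad configuration, and let $\Sigma_r$ be the set of strategies containing $r$. By \eqref{bad}, if two of these sets meet then one contains the other. Fix an order of $R$ along which $|\Sigma_r|$ is non-increasing, and spell each strategy as a word in this order. If $q$ precedes $r$ in some word, then $\Sigma_q$ meets $\Sigma_r$ and is at least as large, so $\Sigma_q\supseteq\Sigma_r$. Thus $q$ precedes $r$ in every word containing $r$, and all these words have the same prefix ending in $r$.

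The tree of all prefixes, rooted at the empty word and labeled by last letters, is therefore an $R$-tree. Every terminal node is a whole word, and by subset-freeness every whole word is a terminal node.
\end{proof}

\section{Main Result}

\begin{theorem}[Kuniavsky and Smorodinsky {\cite[Theorem 4.1]{KS}}]\label{main}
A subset-free congestion game form $F$ is tree representable if and only if $Z(G)=NE(G)$ for every $G\in\mathcal G(F)$.
\end{theorem}

The game that we use for necessity has positive payoffs, so the proof also gives the single-signed version.

\begin{corollary}\label{signed}
A subset-free congestion game form $F$ is tree representable if and only if $Z(G)=NE(G)$ for every single-signed $G\in\mathcal G(F)$.\footnote{Corollary 4.1 of \cite{KS} is stated without subset-freeness, but the hypothesis is needed. The family $\{A,B,AB\}$ is not tree representable. With positive payoffs $AB$ is always the unique best reply. With negative payoffs it is never a best reply, and the game reduces to the tree representable family of two singletons. In both cases $Z(G)=NE(G)$.}
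\end{corollary}

Each direction of the theorem is proved in a proposition of its own.

\subsection{Tree Representability is Sufficient}

Suppose that the players of $I$ have arrived. The next lemma finds a remaining player whose gain from switching to $t$ is at least as large in the complete profile as it would be if she arrived next.

\begin{lemma}\label{exchange}
Let $F$ be tree representable and $G\in\mathcal G(F)$. For every profile $s$, set $I\subsetneq N$ and strategy $t$, there is a player $i\notin I$ with
\begin{equation}\label{key}
U^i(t,s^{-i})-U^i(s)\ \ge\ V(t\mid s^I)-V(s^i\mid s^I).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{chain} we can choose $i\notin I$ so that $t\cap s^i\supseteq t\cap s^j$ for all $j\notin I$. Then nobody outside $I$ uses a resource of $t\setminus s^i$. Put $x=c(s^{-i})$ and $y=c(s^I)$. We have $x_r\ge y_r$ for all $r$, with equality on $t\setminus s^i$. Monotonicity gives
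\[
\sum_{r\in t\setminus s^i}P_r(x_r+1)-\sum_{r\in s^i\setminus t}P_r(x_r+1)
\ \ge\
\sum_{r\in t\setminus s^i}P_r(y_r+1)-\sum_{r\in s^i\setminus t}P_r(y_r+1).
\]
This is \eqref{key}, since the resources of $t\cap s^i$ cancel on each side of \eqref{key}.
\end{proof}

\begin{proposition}\label{suff}
If $F$ is tree representable, then $Z(G)=NE(G)$ for every $G\in\mathcal G(F)$.
\end{proposition}

\begin{proof}
\emph{Equilibria are greedy} (as in \cite{GS}). Let $s\in NE(G)$. We order the players one at a time. Let $I\subsetneq N$ be the set of those already placed, initially empty, and apply Lemma \ref{exchange} with $t$ a best reply to $s^I$. The left side of \eqref{key} is at most $0$, because $s$ is an equilibrium. Hence $s^i$ is a best reply to $s^I$ as well, and we place $i$ next.

\emph{Greedy profiles are equilibria.} Consider Rosenthal's potential
\[
\Phi(s)=\sum_{r\in R}\ \sum_{\ell=1}^{c(s)_r}P_r(\ell).
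\]
Removing player $i$ deletes exactly the terms that make up $U^i(s)$, so $\Phi(s)-U^i(s)$ does not depend on $s^i$. A unilateral move therefore changes $\Phi$ by the mover's gain, and every maximizer of $\Phi$ is an equilibrium.

Let $z\in Z(G)$, with the players numbered in order of arrival. Among the maximizers of $\Phi$, choose one, $s$, that agrees with $z$ on the longest initial segment $I=\{1,\dots,k\}$, where $k\ge0$. Suppose $k<n$, and apply Lemma \ref{exchange} with $t=z^{k+1}$, which is a best reply to $z^I=s^I$. The right side of \eqref{key} is at least $0$, so $(t,s^{-i})$ also maximizes $\Phi$. If $i\ne k+1$, swap the strategies of $i$ and $k+1$ in this profile, which leaves $\Phi$ unchanged. The result is a maximizer that agrees with $z$ on $\{1,\dots,k+1\}$, contrary to the choice of $s$. Hence $k=n$ and $z=s\in NE(G)$.
\end{proof}

\subsection{Tree Representability is Necessary}

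\begin{proposition}\label{nec}
If $F$ is subset-free and not tree representable, then some two-player game $G\in\mathcal G(F)$ with positive payoffs has an equilibrium that is not greedy.
\end{proposition}

\begin{proof}
By Lemma \ref{tree} there are $A,B,t,a,b$ as in \eqref{bad}. Put $m=|R|$ and assign the following positive, strictly decreasing payoffs.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Resource $r$ & $P_r(1)$ & $P_r(2)$\\ \hline
$A$ or $B$ & $2m$ & $1/m$\\ \hline
any other resource in exactly one of $a,b$ & $2$ & $1/m$\\ \hline
in both $a$ and $b$ & $2$ & $1$\\ \hline
in neither $a$ nor $b$ & $1/m$ & $1/(2m)$\\ \hline
\end{tabular}
\end{center}

\emph{The profile $(a,b)$ is an equilibrium.} Each resource that a player holds pays her at least $1$. Each resource that she does not hold would pay her $1/m$ if she added it. By subset-freeness, any deviation drops at least one resource, and it adds fewer than $m$. So she loses at least $1$ and gains less than $1$.

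\emph{The profile $(a,b)$ is not greedy.} The first player to arrive can get at least $4m$ from $t$, which contains both $A$ and $B$. Each of $a$ and $b$ contains only one of them, and pays her at most $2m+2(m-1)<4m$. So she chooses neither $a$ nor $b$.
\end{proof}

Propositions \ref{suff} and \ref{nec} together prove Theorem \ref{main} and Corollary \ref{signed}.

\section{Summary}

On a tree, the overlaps of a strategy with the other strategies are nested. For monotone symmetric games this gives inequality \eqref{key}, which yields one inclusion at an equilibrium and the other at a maximizer of the potential. The argument uses only that payoffs are non-increasing. On a subset-free form that is not tree representable, two players can split a pair of valuable resources in equilibrium, although the first to arrive would take both. Thus, for subset-free forms, the single inclusion $NE(G)\subseteq Z(G)$ in all monotone two-player games with positive payoffs already forces tree representability.

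\end{document}
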